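# A SHORT CONVERGENCE PROOF FOR THE SECANT METHOD WITH A POINT-BASED APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Argyros's semilocal convergence theorem for the Secant method applied to a nonsmooth equation in Banach space, with its misprints corrected. The assumptions are a point-based approximation with constant $\ell$, a Lipschitz inverse of the initial approximation on a ball, and a Kantorovich-type inequality with a constant $h_0\ge\ell$. One change of variable reduces the proof to an ordinary induction and the contraction principle. Convergence and the published error bound hold for every $h_0\ge\ell$. The published bound on the step lengths holds for $h_0\ge2\ell$, and an example shows that the factor $2$ cannot be lowered. A sharp substitute holds for every $h_0\geq \ell$.

*Mathematics Subject Classification:* 65J15, 47J25, 49M15.
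*Keywords:* Banach space, Secant method, point-based approximation, semilocal convergence, contraction principle.

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, and let $F$ be a continuous operator from a closed set $D\subseteq X$ into $Y$. We consider the equation

$$F(x)=0. \tag{1.1}$$

When $F$ has no derivative, it may still be well approximated by simpler nonlinear operators. Robinson [12] formalized this through point-based approximations and proved a Kantorovich-type theorem for the resulting Newton method. Argyros [1], [2] used approximations $A(u,v,\cdot)$ with two base points, and studied the Secant method

$$A(x_{n-1},x_n,x_{n+1})=0\qquad(n\ge0). \tag{1.2}$$

Our subject is the main result of [2], Theorem 2. Its proof uses nondiscrete induction [11] on a family of sets defined by four conditions. A nonlinear Banach perturbation lemma passes solvability from each approximation to the next, on balls whose radii must be tracked.

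The other standard technique is majorization. As we recall it, [1] combines a majorizing sequence with the same perturbation lemma; we have not been able to consult its text. For Newton's method applied to generalized equations, Ferreira and Silva [6] use a majorant, a perturbation lemma, invariant sets, and a separate estimate that keeps the residual in the domain of the inverse. See [4] for further theorems of this type, and [8] for a local theory of piecewise linear secant approximations.

We invert only the initial approximation, and use its inverse $G$ as a change of variable, $x=G(y)$. Every equation (1.2) then becomes a fixed point problem for a contraction defined on one fixed ball of $Y$. The radius of that ball is exactly the sum of the bounds on the steps in $y$. A single inequality therefore gives both the existence of the iterates and their convergence. Nondiscrete induction, the invariant sets and the perturbation lemma are no longer needed, and the ranges of the later approximations are never estimated.

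Several ingredients are classical. The scalar majorant is the Secant method for a quadratic, which underlies Potra's sharp bounds for linear divided differences [10]. Telescoping majorants appear, for example, in [3]. Applying the contraction principle with the initial inverse is familiar from generalized equations [4]. Normalizing a *linear* initial approximation to the identity is also standard [5], [7]. The simplification here comes from making that normalization with a nonlinear inverse and running the whole induction in $Y$.

The statement in [2] contains misprints and an undefined constant $h_0$. Under the reading $h_0=\ell$, one of its estimates is false. Remarks 1 and 2 compare the two statements, and Section 4 gives the counterexample.

## 2. Preliminary results

We write $\overline U(x,\rho)$ for the closed ball with center $x$ and radius $\rho$, and $\omega^{(n)}$ for the $n$th iterate of a function $\omega$.

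**Definition 1.** An operator $A\colon D\times D\times D\to Y$ is a *point-based approximation* (PBA) for $F$ with constant $\ell\ge0$ if, for all $u,v,w,x,y,z\in D$,

$$\|F(w)-A(u,v,w)\|\le\ell\,\|u-w\|\,\|v-w\|, \tag{2.1}$$

$$\|[A(x,y,z)-A(u,v,z)]-[A(x,y,w)-A(u,v,w)]\|\le\ell\,(\|x-u\|+\|y-v\|)\,\|z-w\|. \tag{2.2}$$

By (2.1), $A(u,v,\cdot)$ agrees with $F$ at $u$ and at $v$.

**Remark 1.** Condition (2.3) of [2] is printed with $\|u-v\|$ where (2.2) has $\|y-v\|$. The divided difference condition (2.4) there shows that (2.2) is intended.

The printed version is covered too. Taking $u=v=x$ in it shows that $A(x,y,\cdot)-A(x,x,\cdot)$ is constant, and evaluation at $x$ shows that the constant is zero. Evaluation at $y$ then gives $A(x,x,y)=F(y)$. Hence $A(x,y,\cdot)=F$ for all $x,y$, and Definition 1 holds with $\ell=0$.

We now collect the scalar facts. Let $k>0$, $r_0>0$ and $q_0\ge0$ satisfy

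$$kq_0\le1,\qquad h:=(1-kq_0)^2-4kr_0\ge0. \tag{2.3}$$

Put

$$a=\frac{\sqrt h}{2k},\qquad c=\frac{1-kq_0-\sqrt h}{2k}>0,\qquad f(t)=kt(t+2a),$$

$$\omega(r)=r\Big(kr+1-2\sqrt{k^2a^2+kr}\Big),\qquad s(r)=\sqrt{a^2+r/k}-a+r. \tag{2.4}$$

The Secant iterates for $f$, started at $e_{-1}=c+q_0$ and $e_0=c$, are

$$e_{n+1}=\frac{k\,e_{n-1}e_n}{m_n},\qquad m_n=k(e_{n-1}+e_n+2a)\qquad(n\ge0). \tag{2.5}$$

**Lemma 1.** *Assume (2.3). The numbers $e_n$ are positive, nonincreasing and tend to $0$. Moreover $0<m_n\le m_0=1$, $e_1=c-r_0$, and*

$$k(e_{n-2}-e_n)(e_{n-1}-e_n)=f(e_n)=m_n(e_n-e_{n+1})\qquad(n\ge1), \tag{2.6}$$

$$f(e_n)\le\omega^{(n)}(r_0),\qquad e_n\le s(\omega^{(n)}(r_0))\qquad(n\ge0). \tag{2.7}$$

*Proof.* The definitions of $a$ and $c$ give $m_0=1$ and $f(c)=r_0$. From (2.5) we get, for $n\ge0$,

$$0<e_{n+1}<e_n,\qquad e_{n+1}\le e_{n-1}/2,\qquad m_n(e_n-e_{n+1})=f(e_n).$$

This proves the opening assertions and the second equality in (2.6). For the first equality, expand the product and substitute $ke_{n-2}e_{n-1}=m_{n-1}e_n$.

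Let $g(t)=t-f(t)$. On $[0,c)$ we have $g'(t)=1-2k(t+a)>kq_0\geq0$, so $g$ is increasing on $[0,c]$ and maps $(0,c]$ into itself. Since $m_n\le1$, we have $e_{n+1}\le g(e_n)$. By induction, $e_n\le t_n:=g^{(n)}(c)$.

Substituting $r=f(t)$, $t>0$, in (2.4) gives $\omega(f(t))=f(g(t))$ and $s(f(t))=t+f(t)$. Hence $\omega^{(n)}(r_0)=f(t_n)\ge f(e_n)$ and $s(\omega^{(n)}(r_0))\ge t_n\ge e_n$. $\square$

## 3. Convergence analysis

The only outside result we use is the contraction principle: a map of a nonempty complete metric space into itself with Lipschitz constant less than $1$ has a fixed point.

**Theorem 1.** *Let $X,Y$ be Banach spaces, $D\subseteq X$ closed, and $F\colon D\to Y$ continuous. Let $A$ be a PBA for $F$ with constant $\ell$, and let $x_{-1},x_0\in D$ satisfy $\|x_0-x_{-1}\|\le q_0$. Write $A_0=A(x_{-1},x_0,\cdot)$. Let $d_0,h_0,r_0>0$ with $h_0\ge\ell$, put $k=h_0/d_0$, and assume:*

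(a) *$\|A_0(u)-A_0(v)\|\ge d_0\|u-v\|$ for all $u,v\in D$;*

(b) *condition (2.3) holds;*

(c) *$\overline U(0,d_0(c-r_0))\subseteq A_0(D)$;*

(d) *the zero $x_1$ of $A_0$ satisfies $\|x_1-x_0\|\le r_0$.*

*Then each equation (1.2) has exactly one solution $x_{n+1}\in D$. The points $x_n$, $n\ge0$, lie in $\overline U(x_0,c)$ and converge to a solution $x^*\in\overline U(x_0,c)$ of (1.1). For all $n\ge0$,*

$$\|x_{n+1}-x_n\|\le e_n-e_{n+1}, \tag{3.1}$$

$$\|x_n-x^*\|\le e_n\le s(\omega^{(n)}(r_0)). \tag{3.2}$$

*If $h_0\ge2\ell$, then also*

$$\|x_{n+1}-x_n\|\le\omega^{(n)}(r_0). \tag{3.3}$$

*Proof.* Divide $F$, $A$, $\ell$, $h_0$ and $d_0$ by $d_0$. We may thus assume that $d_0=1$ and $\ell=\theta k$, where $\theta=\ell/h_0\le1$. By (a) and (c), $A_0$ has a nonexpansive inverse

$$G\colon V\to D,\qquad V=\overline U(0,e_1)\subseteq Y.$$

Write $A_n=A(x_{n-1},x_n,\cdot)$. Starting from $y_1=0$, we construct points $y_j\in V$ such that $x_j=G(y_j)$ is a zero of $A_{j-1}$ and

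$$\|y_{j+1}-y_j\|\le e_j-e_{j+1}\qquad(j\ge1). \tag{3.4}$$

Suppose that $y_1,\dots,y_n$ have been found. Then $\|x_{j+1}-x_j\|\le e_j-e_{j+1}$ for $-1\le j<n$. For $j=-1,0$ this is assumed, and for $j\ge1$ it follows from (3.4) because $G$ is nonexpansive. Summation gives

$$\|y_n\|\le e_1-e_n,\qquad\|x_j-x_i\|\le e_i-e_j\quad(-1\le i\le j\le n). \tag{3.5}$$

Define $T\colon V\to Y$ by

$$T(y)=y-A_n(G(y))=(A_0-A_n)(G(y)).$$

By (2.2) and (3.5), the operator $A_0-A_n$ on $D$, and hence $T$ on $V$, has Lipschitz constant at most

$$\ell\,(e_{-1}-e_{n-1}+e_0-e_n)=\theta(1-m_n)<1. \tag{3.6}$$

Since $A_n(x_n)=F(x_n)$ and $A_{n-1}(x_n)=0$, relations (2.1), (3.5) and (2.6) give

$$\|T(y_n)-y_n\|=\|F(x_n)\|\le\ell\,(e_{n-2}-e_n)(e_{n-1}-e_n)=\theta f(e_n). \tag{3.7}$$

Let $\rho=e_n-e_{n+1}$. The ball $\overline U(y_n,\rho)$ lies in $V$ by (3.5). The contraction $T$ maps this ball into itself, because $(1-m_n)\rho+f(e_n)=\rho$ by (2.6). Its fixed point $y_{n+1}$ satisfies (3.4), and $x_{n+1}=G(y_{n+1})$ is a zero of $A_n$. There is no other zero in $D$, since (a) and (3.6) give

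$$\|A_n(u)-A_n(v)\|\ge m_n\|u-v\|\qquad(u,v\in D). \tag{3.8}$$

This completes the induction and proves (3.1).

By (3.5), $\{x_n\}_{n\ge0}$ is a Cauchy sequence in the closed set $D\cap\overline U(x_0,c)$, and its limit satisfies $\|x_n-x^*\|\le e_n$. Together with (2.7), this is (3.2). Continuity and (3.7) give $F(x^*)=0$.

Finally let $\theta\le\frac12$. For $n\ge1$, (3.6) and (3.7) give

$$\|y_{n+1}-y_n\|\le\|T(y_{n+1})-T(y_n)\|+\|T(y_n)-y_n\|\le\tfrac12\|y_{n+1}-y_n\|+\tfrac12f(e_n).$$

Thus $\|x_{n+1}-x_n\|\le f(e_n)\le\omega^{(n)}(r_0)$. For $n=0$, (3.3) is hypothesis (d). $\square$

**Remark 2.** Hypotheses (a)–(d) correspond to (a)–(d) of [2, Theorem 2]. The statements differ as follows.

(i) We do not need the convexity of $D$, the center-Lipschitz constant $\ell_0$, or hypotheses (e) and (f) of [2]. In particular, $\overline U(x_0,c)$ need not lie in $D$.

(ii) The inequality $kq_0\le1$ is implicit in [2], since otherwise the radius $c$ is negative.

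(iii) In [2, (3.5)] the last term under the root is printed as $d_0^{-1}r$ instead of $d_0^{-1}h_0r$. This is a misprint: multiplying $F,A,\ell,h_0,d_0$ by a small positive number preserves the hypotheses and the iterates, but makes the printed $\omega(r_0)$ negative. The two formulas agree when the problem is scaled so that $h_0=1$.

(iv) The constant $h_0$ is not defined in [2], where the proof uses it in place of $\ell$. Theorem 1 allows every $h_0\ge\ell$. For $h_0\ge2\ell$ it gives all the conclusions of [2, Theorem 2]. For $\ell\le h_0<2\ell$ it gives all of them except (3.3), which can fail by Example 2; the sharp bound (3.1) takes its place. The discrepancy arises because $\omega$ is the rate of the *modified* Secant method [9], in which the initial divided difference is never updated.

**Remark 3.** Uniqueness of the solution in $\overline U(x_0,c)$ is left open in [2, Remark 3]. It holds under the hypotheses of Theorem 1, by the usual majorant argument. Keep the normalization $d_0=1$, and let $z\in D\cap\overline U(x_0,c)$ satisfy $F(z)=0$. Then $\|z-x_j\|\le e_j$ for $j=-1,0$. If this holds for $j=n-1$ and $j=n$, then (3.8), which for $n=0$ is (a), and (2.1) give

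$$m_n\|z-x_{n+1}\|\le\|A_n(z)-F(z)\|\le ke_{n-1}e_n=m_ne_{n+1}.$$

Hence $\|z-x_n\|\le e_n$ for all $n$, and $z=x^*$.

## 4. Numerical examples

In both examples $X=Y=D=\mathbf R$ and

$$A(u,v,w)=F(w)-\ell\,(w-u)(w-v). \tag{4.1}$$

This is a PBA with constant $\ell$. Indeed (2.1) is an equality, and $A(x,y,\cdot)-A(u,v,\cdot)$ is affine with slope $\ell(x+y-u-v)$.

**Example 1 (the bounds in terms of $e_n$ are attained).** Take any $k,q_0,r_0$ as in (2.3), and let $\ell=h_0=k$, $d_0=1$ and

$$F(x)=f(x)+\min\{x,0\},\qquad x_{-1}=e_{-1},\qquad x_0=e_0.$$

Then

$$A(u,v,w)=k(u+v+2a)w-kuv+\min\{w,0\}.$$

In particular $A_0(w)=w-e_1+\min\{w,0\}$, so (a)–(d) hold. By (2.5), $x_n=e_n$ for all $n$. The limit is $x^*=0$, where $F$ is not differentiable. Equality holds for every $n$ in (3.1) and in the first inequality of (3.2).

**Example 2 (the factor 2 cannot be lowered).** Let $\ell=1$ and $1\le h_0<2$. Choose $0<r_0\le(2-h_0)^2/(16h_0)$, and take

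$$F(x)=x^2-\tfrac12x+r_0,\qquad x_{-1}=-\tfrac12,\qquad x_0=0.$$

Here (4.1) gives the ordinary Secant method. We have $A_0(w)=r_0-w$ and $x_1=r_0$, so (a)–(d) hold with $d_0=1$ and $q_0=\frac12$. The additional hypotheses listed in Remark 2(i) hold too, with $\ell_0=1$ and $c_0=c$ in the notation of [2].

Next, $A_1(w)=r_0-(\frac12-r_0)w$. Also, $f(c)=r_0$ and $m_0=1$ give $\omega(r_0)=kr_0(q_0+r_0)$. Since $r_0\le\frac1{16}$, it follows that

$$|x_2-x_1|=\frac{r_0(\frac12+r_0)}{\frac12-r_0}>2r_0\left(\tfrac12+r_0\right)>h_0r_0\left(\tfrac12+r_0\right)=\omega(r_0).$$

Thus (3.3) fails at $n=1$. For instance, $h_0=1$ and $r_0=\frac1{16}$ give

$$x_1=\tfrac1{16},\qquad x_2=\tfrac17,\qquad|x_2-x_1|=\tfrac9{112}>\tfrac9{256}=\omega(r_0).$$

In this instance (2.4) coincides with the formula printed in [2].
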